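# A converse to the Eckstein–Bertsekas theorem for the generalized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized alternating direction method of multipliers (ADMM) for convex programs is a special case of relaxed Douglas–Rachford splitting, and hence of the generalized proximal point algorithm. This paper proves the converse. For any two maximal monotone operators on $\mathbb R^n$, we construct a convex program with $2n$ linear constraints on which the generalized ADMM, started in an invariant subspace, reproduces Douglas–Rachford splitting up to an isometry, for all relaxation factors at once. We also find the exact size needed when $n\ge2$: ADMM steps with $m$ constraints and semi-proximal terms of total rank $r$ can realize every resolvent on $\mathbb R^n$ in this sense if and only if $m\ge n$ and $m+r\ge2n$. Both inequalities are necessary for a generic operator. As consequences, we characterize the state sequences of the generalized ADMM up to isometry. We also show that, in sufficiently high dimension, a deterministic method that uses the ADMM step as a black box has the same finite-horizon worst case on polyhedral programs as on general monotone inclusions.

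**Keywords:** Convex optimization; Alternating direction method of multipliers; Semi-proximal terms; Proximal point algorithm; Fitzpatrick function

## 1 Introduction

Throughout, $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ are Euclidean spaces of finite dimension. We study the two-block convex program

$$
\min_{x\in\mathcal X,\,y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1}
$$

with closed proper convex functions $f,g$, linear operators $A,B$, and $c\in\mathcal Z$. We call $\dim\mathcal Z$ the number of constraints. The Karush–Kuhn–Tucker (KKT) system of (1) is

$$
A^*\lambda\in\partial f(x),\qquad B^*\lambda\in\partial g(y),\qquad Ax+By=c, \tag{2}
$$

and its augmented Lagrangian with penalty $\sigma>0$ is

$$
\mathcal L_\sigma(x,y;\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\sigma2\|Ax+By-c\|^2 .
$$

The alternating direction method of multipliers (ADMM) [1, 2] minimizes $\mathcal L_\sigma$ in each block in turn and updates $\lambda$.

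Two classical reductions underlie its theory. Gabay [3] identified ADMM with an instance of Douglas–Rachford splitting [4]. Eckstein and Bertsekas [5] identified that splitting with an instance of the proximal point algorithm (PPA), and obtained the generalized ADMM by relaxing the PPA with a factor $\rho\in(0,2)$. Positive definite proximal terms were added by Eckstein [6], and semidefinite ones by Fazel et al. [7]. Xiao et al. [8] combined relaxation with semi-proximal terms in two ways and analyzed one of them. Lu and Wei [9] proved convergence of the other, and Wang et al. [10] obtained a linear rate for the semi-proximal generalized ADMM under calmness.

The estimates in [9, 10] use the monotonicity of $\partial f$ and $\partial g$, but not their cyclic monotonicity. Is anything lost in this way? For the PPA the loss is large: the residual is $O(1/k)$ for a subdifferential [11], while its worst case over monotone operators has order $1/\sqrt k$ [12]. For ADMM, the iteration map need not be a proximal mapping [13], and particular lower bounds have been proved by particular examples [14, 15]. These facts leave open which proximal point iterations arise from convex programs.

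We show that all of them do, once the dimension is doubled. Say that an ADMM step *realizes* a map if its restriction to an invariant affine subspace is an isometric copy of that map. The main results are as follows.

1. The Douglas–Rachford map of any two maximal monotone operators on $\mathbb R^n$, and in particular any resolvent, is realized by an explicit convex program with $2n$ constraints (Theorem 3.2). Thus both classical reductions can be reversed. If the map has a fixed point, one larger program realizes it for every penalty in a given compact interval, on a subspace that depends on the penalty (Theorem 3.5).

2. Up to isometry, the state sequences of the generalized ADMM are exactly the generalized PPA sequences. The same holds for the variant analyzed in [8] and, when $\rho\ge1$ and in a weighted norm, for the variant of [9] (Theorem 4.1). In sufficiently high dimension, no deterministic method that sees only the values of the ADMM step can benefit from convexity in the worst case over a fixed horizon (Corollary 4.3).

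3. For $n\ge2$, every resolvent on $\mathbb R^n$ can be realized with $m$ constraints and semi-proximal terms of total rank $r$ if and only if $m\ge n$ and $m+r\ge2n$. For a generic resolvent both inequalities are necessary, and the two proximal terms cannot both be positive definite (Theorem 5.3).

The construction uses the convex function that Fitzpatrick [16] attached to a monotone operator; see also the earlier saddle representation of Krauss [17]. Its connection with the resolvent, recalled in Lemma 3.1, is known and lies behind the proof of Minty's theorem in [18]. Writing a monotone inclusion as the minimization of a sum of such functions is also a known idea [19].

The closest algorithmic precedent that we know is the conic solver of O'Donoghue et al. [20]. There, ADMM on a self-dual feasibility problem reduces, under a symmetric initialization, to Douglas–Rachford splitting for a skew matrix and a normal cone; see also [21]. This is a special case of Example 3.3. The reformulation in Sect. 2.3 is a version of the known reductions of preconditioned methods in [22, 23].

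Section 2 fixes the notation and the algorithms. Section 3 proves the converse theorem, and Sect. 4 derives its consequences. Section 5 determines the size of a realization, and Sect. 6 concludes.

## 2 Preliminaries

We first recall some facts on monotone operators. We then write the variants of ADMM in terms of a single map.

### 2.1 Basic concepts

We identify an operator on $\mathbb R^n$ with its graph. For a maximal monotone $M$, put
$$J_M=(I+M)^{-1},\qquad N_M=2J_M-I .$$
The resolvents $J_M$ are exactly the firmly nonexpansive maps on $\mathbb R^n$, and the maps $N_M$ are exactly the nonexpansive ones. Every monotone set has a maximal monotone extension. Every nonexpansive map on a subset of $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$ (Kirszbraun's theorem). These facts can be found in [24].

Under locally uniform convergence, the nonexpansive maps form a completely metrizable space. A property is *generic* if it holds outside a countable union of nowhere dense sets in this space. We apply the same term to $M$ through $N_M$.

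For maximal monotone $M_1,M_2$, relaxed Douglas–Rachford splitting is

$$
v_{k+1}=v_k+\rho(Gv_k-v_k),\qquad G=I-J_{M_1}+J_{M_2}N_{M_1}, \tag{3}
$$

where the step size has been absorbed into the operators. The map $G$ is a resolvent, and it has a fixed point if and only if $M_1+M_2$ has a zero [5]. For $M_1=M$ and $M_2=0$ we get $G=J_M$, and (3) is the generalized PPA.

The Fitzpatrick function of a nonempty monotone set $\Gamma$ is

$$
F_\Gamma(a,b)=\sup_{(a',b')\in\Gamma}\{\langle a,b'\rangle+\langle a',b\rangle-\langle a',b'\rangle\}. \tag{4}
$$

If $\Gamma$ is maximal monotone, then $F_\Gamma(a,b)\ge\langle a,b\rangle$ everywhere, with equality exactly on $\Gamma$ [16].

### 2.2 Generalized ADMM with semi-proximal terms

Let $S,T$ be self-adjoint and positive semidefinite. With $\omega_k=(x_k,y_k;\lambda_k)$ and $\tilde\omega_k=(\tilde x_k,\tilde y_k;\tilde\lambda_k)$, consider

$$
\begin{cases}
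x_k\in\arg\min_x\ \mathcal L_\sigma(x,\tilde y_k;\tilde\lambda_k)+\frac12\|x-\check x_k\|_S^2,\\
\lambda_k=\tilde\lambda_k-\sigma(Ax_k+B\tilde y_k-c),\\
y_k\in\arg\min_y\ \mathcal L_\sigma(x_k,y;\lambda_k)+\frac12\|y-\check y_k\|_T^2,\\
\tilde\omega_{k+1}=\tilde\omega_k+\rho(\omega_k-\tilde\omega_k).
\end{cases} \tag{5}
$$

*Variant I*, studied in [9], takes $(\check x_k,\check y_k)=(x_{k-1},y_{k-1})$. *Variant II*, studied in [8], takes $(\check x_k,\check y_k)=(\tilde x_k,\tilde y_k)$. For $S=T=0$, both are the generalized ADMM. We refer to $(f,g,A,B,c,S,T,\sigma)$ as the *data*.

### 2.3 The main step

The *state* of (5) is $s_k=(z_k,\xi_k,\eta_k)$, where

$$
z_k=\sigma^{-1/2}\tilde\lambda_k+\sigma^{1/2}(c-B\tilde y_k),\qquad \xi_k=S^{1/2}\check x_k,\qquad\eta_k=T^{1/2}\check y_k .
$$

It lies in $\mathcal W=\mathcal Z\times\operatorname{ran}S\times\operatorname{ran}T$, and every point of $\mathcal W$ is a possible initial state. Put $p=\sqrt\sigma Ax$ and $q=\sqrt\sigma(c-By)$. After completing squares, the subproblems at a state $s=(z,\xi,\eta)$ become

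$$
\min_x\ f(x)+\tfrac12\|\sqrt\sigma Ax-z\|^2+\tfrac12\|S^{1/2}x-\xi\|^2, \tag{6a}
$$

$$
\min_y\ g(y)+\tfrac12\|\sqrt\sigma(c-By)-z'\|^2+\tfrac12\|T^{1/2}y-\eta\|^2, \tag{6b}
$$

with $z'=2p-z$.

**Assumption A** Problems (6a) and (6b) have minimizers for all $z,z',\xi,\eta$.

This assumption is in force throughout. It follows from the positive definiteness conditions of [9]. All data constructed below satisfy $S+A^*A\succ0$ and $T+B^*B\succ0$, and hence those conditions.

Using the minimizers of (6a) and (6b), define

$$
R_1(z,\xi,\eta)=(2p-z,\ 2S^{1/2}x-\xi,\ \eta),\qquad R_2(z',\xi,\eta)=(2q-z',\ \xi,\ 2T^{1/2}y-\eta).
$$

The *main step* is the map

$$
\mathcal J=\tfrac12(I+R_2R_1),\qquad \mathcal J(z,\xi,\eta)=(z-p+q,\ S^{1/2}x,\ T^{1/2}y). \tag{7}
$$

Since $\lambda_k=\sqrt\sigma z_k-\sigma Ax_k$, the two variants read

$$
\text{I: }\ s_{k+1}=s_k+D(\mathcal Js_k-s_k),\qquad\quad\text{II: }\ s_{k+1}=s_k+\rho(\mathcal Js_k-s_k), \tag{8}
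$$

where $D=\operatorname{diag}(\rho I,I,I)$.

**Lemma 2.1** *The maps $R_1,R_2$ are single-valued and nonexpansive, and each is the gradient of a function on $\mathcal W$. Hence $\mathcal J$ is firmly nonexpansive. It has a fixed point if and only if (2) has a solution.*

*Proof* Let $Lx=(\sqrt\sigma Ax,S^{1/2}x)$ and $u=(z,\xi)$. Put $P(u)=Lx$, where $x$ solves (6a). Optimality gives $L^*(u-Lx)\in\partial f(x)$. By monotonicity, for any choice of minimizers,

$$
\langle P(u)-P(u'),u-u'\rangle\ge\|P(u)-P(u')\|^2. \tag{9}
$$

So $P$ is single-valued and $2P-I$ is nonexpansive. Moreover, $P$ is a continuous selection of subgradients of the finite convex function
$$u\mapsto\max_x\{\langle u,Lx\rangle-f(x)-\tfrac12\|Lx\|^2\},$$
and is therefore its gradient. This proves the claims for $R_1$. The argument for $R_2$ is the same, with an affine map in place of $L$.

Let $r_k=Ax_k+By_k-c$. The optimality conditions in (5) are
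$$A^*\lambda_k-S(x_k-\check x_k)\in\partial f(x_k),\qquad B^*(\lambda_k-\sigma r_k)-T(y_k-\check y_k)\in\partial g(y_k),$$
and
$$s_k-\mathcal Js_k=\big(\sqrt\sigma r_k,\ S^{1/2}(\check x_k-x_k),\ T^{1/2}(\check y_k-y_k)\big).$$
Thus a fixed point yields a solution of (2). Conversely, the state formed from a solution of (2) is fixed. □

The last two displays also show that $\|s-\mathcal Js\|$ measures the KKT residual.

**Definition 2.2** The data *realize* a map $G:\mathbb R^n\to\mathbb R^n$ if there is an affine isometry $E:\mathbb R^n\to\mathcal W$ with $\mathcal JE=EG$. They realize a maximal monotone operator $M$ if they realize $J_M$.

Suppose that the data realize $G$ and that $s_0=Ev_0$. By (8), Variant II then satisfies $s_k=Ev_k$ for all $k$, with $v_k$ given by (3). This holds for every $\rho$, even one that varies with $k$. It also holds for Variant I if $S=T=0$ or $\rho=1$.

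## 3 The converse theorem

The following lemma expresses the resolvent of an arbitrary monotone operator through a convex minimization.

**Lemma 3.1** *Let $\Gamma$ be a nonempty monotone set. Then $F_\Gamma$ is closed, proper and convex. For $(a,b)\in\Gamma$ and $v=a+b$,*
$$(b,a)\in\partial F_\Gamma(a,b),\qquad \operatorname{prox}_{F_\Gamma}(v,v)=(a,b).$$

*Proof* The function $F_\Gamma$ is a supremum of affine functions. The term indexed by $(a',b')$ in (4) equals $\langle a,b\rangle-\langle a-a',b-b'\rangle$. At a point $(a,b)\in\Gamma$, the supremum is therefore finite and is attained by the term indexed by $(a,b)$. The slope of that term is $(b,a)$. Finally, $(a,b)+(b,a)=(v,v)$. □

The reflected proximal map of $F_M$ thus sends the diagonal point $(v,v)$ to the antidiagonal point $(N_Mv,-N_Mv)$. The second subproblem of ADMM can be made to return this point to the diagonal.

**Theorem 3.2** *Let $M_1,M_2$ be maximal monotone on $\mathbb R^n$, and let $\sigma>0$. On $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R^n\times\mathbb R^n$, consider*

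$$
\min\ \tfrac12F_{M_1}(x^1,x^2)+\tfrac12F_{M_2}(y^1,-y^2)\quad\text{s.t.}\quad(2\sigma)^{-1/2}(x-y)=0, \tag{10}
$$

*with $S=T=0$.*

*(a) These data realize the map $G$ in (3), with $Ev=(v,v)/\sqrt2$. For every relaxation factor, the generalized ADMM started at $Ev_0$ satisfies*
$$z_k=Ev_k,\qquad x_k=(J_{M_1}v_k,\ v_k-J_{M_1}v_k)\qquad(k\ge0).$$

*(b) Problem (10) has a KKT point if and only if $M_1+M_2$ has a zero. In that case, its solutions are exactly the points $x=y=(a,b)$ with $b\in M_1a$ and $-b\in M_2a$.*

*In particular, every maximal monotone $M$ on $\mathbb R^n$ is realized with $2n$ constraints, with $f=\frac12F_M$ and with $g$ the indicator function of the subspace $\{y^2=0\}$.*

*Proof* (a) Here $p=x/\sqrt2$ and $q=y/\sqrt2$. Problems (6a) and (6b) reduce to
$$x=\operatorname{prox}_{2f}(\sqrt2z),\qquad y=\operatorname{prox}_{2g}(2x-\sqrt2z).$$
Take $z=Ev$, and put
$$a=J_{M_1}v,\quad b=v-a,\quad w=a-b,\quad a'=J_{M_2}w,\quad b'=w-a' .$$
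Lemma 3.1 gives $x=(a,b)$, so $2x-\sqrt2z=(w,-w)$. Changing the sign of the second block is an orthogonal transformation, so the lemma also gives $y=(a',-b')$. By (7),
$$\sqrt2\,\mathcal J(Ev)=(v,v)-(a,b)+(a',-b')=(b+a',\ a-b').$$
Since $a-b=a'+b'$, the two components are equal. Their common value is $v-J_{M_1}v+J_{M_2}N_{M_1}v=Gv$.

(b) A fixed point $v$ of $G$ gives a fixed point $Ev$ of $\mathcal J$. Conversely, let $\mathcal Js^*=s^*$, and let $Ev$ be the point of $\operatorname{ran}E$ nearest to $s^*$. Then
$$\|EGv-s^*\|=\|\mathcal JEv-\mathcal Js^*\|\le\|Ev-s^*\|,$$
so $Gv=v$. The equivalence now follows from Lemma 2.1.

At a feasible point $x=y=(a,b)$, twice the objective is at least $\langle a,b\rangle+\langle a,-b\rangle=0$. Equality holds exactly when $b\in M_1a$ and $-b\in M_2a$. This describes the solutions.

For the last assertion, take $M_1=M$ and $M_2=0$. By (4), $F_{M_2}$ is the indicator function of $\mathbb R^n\times\{0\}$. □

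For familiar operators, (10) is a familiar program.

**Example 3.3** Let $M_1a=Ua+h$, where $U$ is a monotone matrix that need not be symmetric. Let $M_2$ be the normal cone operator of a closed convex cone $K$. Put $U_s=(U+U^*)/2$ and $u=U^*x^1+x^2-h$. Formula (4) gives
$$f(x)=\tfrac12\langle h,x^1\rangle+\tfrac18\langle u,U_s^\dagger u\rangle\quad\text{if }u\in\operatorname{ran}U_s,$$
and $f(x)=+\infty$ otherwise. The function $g$ is the indicator of $K\times K^*$, where $K^*$ is the dual cone. So Douglas–Rachford splitting for a monotone conic complementarity problem is ADMM for a convex quadratic conic program. Its subproblems are a linear system and a cone projection.

Two important classes of programs correspond exactly to classes of operators.

**Corollary 3.4** *Let $M$ be maximal monotone on $\mathbb R^n$.*

*(a) Some data with polyhedral $f$ and $g$ realize $M$ if and only if $\mathbb R^n$ is a finite union of polyhedra on each of which $N_M$ is an isometry.*

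*(b) Let $0<\theta<1$ and $\kappa=(1+\theta)/(1-\theta)$. Consider data with $A=-B=I$, $c=0$ and $S=T=0$, in which $f$ is $(\sigma/\kappa)$-strongly convex and has a $\sigma\kappa$-Lipschitz gradient. Some such data realize $M$ if and only if $N_M$ is $\theta$-Lipschitz.*

*Proof* (a) Suppose that $N_M$ is isometric, and hence affine, on a polyhedron $C$. Then $a=J_Mv$, $b=v-a$ and
$$\langle a,b\rangle=\tfrac14(\|v\|^2-\|N_Mv\|^2)$$
are affine in $v\in C$. The part of the supremum (4) indexed by $C$ is therefore an affine function plus the support function of $C$ composed with an affine map. Hence $F_M$ is polyhedral, and Theorem 3.2 applies.

Conversely, for polyhedral $f$ the graph of $\partial f$ is a finite union of products $C\times C'$ of polyhedra with $(C-C)\perp(C'-C')$. In the notation of Lemma 2.1, the points $u$ with $L^*(u-Lx)\in C'$ for some $x\in C$ form a polyhedron. On it, (9) is an equality, so $2P-I$ is isometric. Thus $R_1$ is isometric on each of finitely many polyhedra covering $\mathcal W$, and so is $R_2$. The identity $EN_M=R_2R_1E$ gives the claim.

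(b) Put $\varphi(p)=f(p/\sqrt\sigma)$. Then $(I+R_1)/2$ is the gradient of $(\varphi+\frac12\|\cdot\|^2)^*$. The conditions on $f$ say exactly that this conjugate is $\frac{1-\theta}2$-strongly convex and has a $\frac{1+\theta}2$-Lipschitz gradient. So the admissible maps $R_1$ are exactly the $\theta$-Lipschitz gradient maps. Necessity follows, and is the known contraction estimate of [25].

For sufficiency, apply the last assertion of Theorem 3.2 to the operator whose reflected resolvent is $N_M/\theta$. Then replace $R_1$ by $\theta R_1$. Since $R_2$ and $E$ are linear, $R_2(\theta R_1)E=EN_M$. □

In (10), the scaling of the constraint is matched to $\sigma$. One fixed program can also serve a whole interval of penalties.

**Theorem 3.5** *Let $M$ be a maximal monotone operator on $\mathbb R^n$ that has a zero, and let $0<\sigma_-\le\sigma_+<\infty$. There is a program (1) with $A=-B=I$, $c=0$ and*
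$$\dim\mathcal Z=10n\big(1+\lfloor36\ln(\sigma_+/\sigma_-)\rfloor\big)$$
*which, with $S=T=0$, realizes $M$ for every $\sigma\in[\sigma_-,\sigma_+]$. The isometry depends on $\sigma$.*

*Proof* After a translation, we may assume that $0\in M(0)$. Then $\langle a,b\rangle\ge0$ on $M$.

Put $d=5(1+\lfloor36\ln(\sigma_+/\sigma_-)\rfloor)$. We first find unit vectors $e_\sigma\in\mathbb R^d$ such that

$$
0\le\langle e_\sigma,e_\tau\rangle\le\exp\big(-\tfrac12|\ln(\sigma/\tau)|\big)\qquad(\sigma,\tau\in[\sigma_-,\sigma_+]). \tag{11}
$$

For $t\in[0,1)$, fix a base-16 expansion and let $\beta_j(t)\in\{0,1\}^4$ be the bits of its $j$th digit. Put
$$\gamma(t)=\sum_{j\ge1}4^{-j}\beta_j(t)\in[0,1/3]^4.$$
If $t$ and $t'$ first differ in digit $j$, then $|t-t'|\le16^{1-j}$ and $\|\gamma(t)-\gamma(t')\|\ge\frac23 4^{-j}$. Hence
$$\|\gamma(t)-\gamma(t')\|^2\ge|t-t'|/36.$$

Write $36\ln(\sigma/\sigma_-)=l+t$, with $l$ an integer and $t\in[0,1)$. Let $e_\sigma$ be the vector $(\gamma(t),\sqrt{1-\|\gamma(t)\|^2})$, placed in the copy of $\mathbb R^5$ with index $l$. Vectors in different copies are orthogonal. Within one copy,
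$$0\le\langle e_\sigma,e_\tau\rangle=1-\tfrac12\|e_\sigma-e_\tau\|^2\le1-\tfrac12|\ln(\sigma/\tau)|.$$
This proves (11).

Now work in $(\mathbb R^d\otimes\mathbb R^n)^2$. For $(a,b)\in M$, put
$$x(\sigma,a,b)=\frac{(e_\sigma\otimes a,\ e_\sigma\otimes b)}{\sqrt{2\sigma}},\qquad\lambda(\sigma,a,b)=\sqrt{\frac\sigma2}\,(e_\sigma\otimes b,\ e_\sigma\otimes a).$$
Let $g$ be the indicator of $\{y^2=0\}$, and define
$$f(x)=\sup\big\{\langle\lambda(\tau,a',b'),x\rangle-\tfrac12\langle a',b'\rangle:\ \tau\in[\sigma_-,\sigma_+],\ (a',b')\in M\big\}.$$
At $x(\sigma,a,b)$, the general term equals
$$\tfrac12\big[\vartheta(\langle a,b'\rangle+\langle a',b\rangle)-\langle a',b'\rangle\big],\qquad\vartheta=\sqrt{\tau/\sigma}\,\langle e_\sigma,e_\tau\rangle\in[0,1].$$
By monotonicity, $\langle a,b'\rangle+\langle a',b\rangle\le\langle a,b\rangle+\langle a',b'\rangle$, and the right-hand side is nonnegative. So the general term is at most $\frac12\langle a,b\rangle$, with equality for $(\tau,a',b')=(\sigma,a,b)$. Thus $f$ is closed, proper and convex, and $\lambda(\sigma,a,b)\in\partial f(x(\sigma,a,b))$.

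Let $E_\sigma v=(e_\sigma\otimes v,e_\sigma\otimes v)/\sqrt2$ and $z=E_\sigma(a+b)$. The subgradient relation shows that $x(\sigma,a,b)$ solves (6a). Hence
$$p=(e_\sigma\otimes a,\ e_\sigma\otimes b)/\sqrt2,\qquad q=(e_\sigma\otimes(a-b),\ 0)/\sqrt2,$$
and $\mathcal Jz=z-p+q=E_\sigma a$. □

## 4 State sequences and worst-case behavior

We now describe the sequences that (5) can generate. Two sequences are *congruent* if their corresponding pairwise distances agree.

**Theorem 4.1** *Let $\rho\in(0,2)$. For a sequence $(v_k)_{k\ge0}$ in $\mathbb R^n$, the following are equivalent.*

*(a) For all $i,j\ge0$,*

$$
\|v_{i+1}-v_{j+1}\|^2+\frac{2-\rho}{\rho}\|(v_{i+1}-v_i)-(v_{j+1}-v_j)\|^2\le\|v_i-v_j\|^2. \tag{12}
$$

*(b) It is a generalized PPA sequence with factor $\rho$ for some maximal monotone operator.*

*(c) It is congruent to a state sequence of the generalized ADMM with factor $\rho$ on some convex program with $2n$ constraints.*

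*(d) It is congruent to a state sequence of Variant II with factor $\rho$ for some data.*

*If $\rho\ge1$, these are also equivalent to:*

*(e) It is congruent to a state sequence of Variant I with factor $\rho$ for some data, where $\mathcal W$ carries the norm $\|\cdot\|_{D^{-1}}$.*

*Proof* Put $b_k=(v_k-v_{k+1})/\rho$ and $a_k=v_k-b_k$. The right-hand side of (12) minus its left-hand side equals $2\rho\langle a_i-a_j,b_i-b_j\rangle$. So (a) says that the set $\{(a_k,b_k)\}$ is monotone. Any maximal monotone extension $M$ has $J_Mv_k=a_k$, which gives (b).

Theorem 3.2 gives (b)⇒(c), and (c)⇒(d) is immediate. Inequality (12) depends only on pairwise distances. Since $\mathcal J$ is a resolvent, (8) and the identity above give (d)⇒(a).

Now let $\rho\ge1$. If (a) holds, apply (a)⇒(c) to the sequence $(\sqrt\rho\,v_k)$. This gives (e) with $S=T=0$.

Conversely, take a state sequence of Variant I, and put $u=(s_i-\mathcal Js_i)-(s_j-\mathcal Js_j)$. Firm nonexpansiveness gives $\langle u,s_i-s_j\rangle\ge\|u\|^2$. Therefore
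$$\|s_{i+1}-s_{j+1}\|_{D^{-1}}^2\le\|s_i-s_j\|_{D^{-1}}^2-\langle u,(2I-D)u\rangle .$$
For $\rho\ge1$ we have $2I-D\succeq\frac{2-\rho}{\rho}D$. Also $\langle u,Du\rangle=\|Du\|_{D^{-1}}^2$, and $Du$ is the difference of the two steps up to sign. This is (12). □

The restriction in (e) is needed. Take $\mathcal X=\mathbb R$, $\mathcal Y=\mathcal Z=\{0\}$, $S=1$, and let $f$ be the indicator of $\{0\}$. Variant I generates the states $1,0,0,\dots$, which violate (12) when $\rho<1$.

Inequality (12) follows from monotonicity alone. Thus cyclic monotonicity places no further restriction on the distances between the states of the generalized ADMM.

The next theorem allows arbitrary query points and keeps the ambient space unchanged. It is an interpolation theorem, in the sense of [26], for the class of ADMM steps.

**Theorem 4.2** *Let $\sigma>0$, and let $(s_i,s_i^+)_{i\in\mathcal I}$ be a nonempty family of pairs of points in a subspace $V\subset\mathbb R^m$ with $\dim V\le m/2$. There are closed proper convex $f,g$ on $\mathbb R^m$ whose main step, for $A=-B=I$, $c=0$ and $S=T=0$, satisfies $\mathcal Js_i=s_i^+$ for all $i$ if and only if*

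$$
\|s_i^+-s_j^+\|^2\le\langle s_i^+-s_j^+,s_i-s_j\rangle\qquad(i,j\in\mathcal I). \tag{13}
$$

*One can take $g$ to be the indicator of a subspace. If $\mathcal I$ is finite, one can also take $f$ to be a maximum of $|\mathcal I|$ affine functions.*

*Proof* Necessity is part of Lemma 2.1. If (13) holds, the set $\Gamma=\{(s_i^+,s_i-s_i^+)\}\subset V\times V$ is monotone.

Choose a linear isometry $O:V\to V^\perp$, and put $U_\pm v=(v\pm Ov)/\sqrt2$. These are isometries with orthogonal ranges, and $(U_+v+U_-v)/\sqrt2=v$. Let $g$ be the indicator of $\operatorname{ran}U_+$, and let
$$f(x)=\tfrac12F_\Gamma\big(\sqrt{2\sigma}\,U_+^*x,\ \sqrt{2\sigma}\,U_-^*x\big).$$
For $(a,b)\in\Gamma$ and $z=a+b$, Lemma 3.1 gives $p=(U_+a+U_-b)/\sqrt2$. Projecting $2p-z$ onto $\operatorname{ran}U_+$ gives $q=U_+(a-b)/\sqrt2$. Hence $\mathcal Jz=z-p+q=a$. □

A *deterministic black-box method* on $\mathbb R^m$ is given a point $s_0$ and access to a map $G$. It chooses $s_{k+1}$ as an arbitrary function of $s_0,Gs_0,\dots,s_k,Gs_k$. Examples include relaxation schedules, inertia, Halpern anchoring, residual-based restarts and Anderson acceleration, when applied to the state with a fixed penalty.

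**Corollary 4.3** *Let $K\ge1$ and $m\ge4K+6$. Run a deterministic black-box method on a resolvent $G$ on $\mathbb R^m$ with a fixed point $s^*$. There is a program with $m$ constraints and polyhedral $f,g$ whose main step, with $S=T=0$, fixes $s^*$ and produces the same queries $s_0,\dots,s_K$ and the same answers.*

*Consequently, every criterion that depends only on these queries, these answers and $s^*$ has the same worst case over polyhedral programs, convex programs and maximal monotone operators.*

*Proof* The points $s_k$, $Gs_k$ $(0\le k\le K)$ and $s^*$ span a subspace of dimension at most $2K+3\le m/2$. Apply Theorem 4.2 to the pairs $(s_k,Gs_k)$ and $(s^*,s^*)$. By induction on $k$, the method makes the same queries on $\mathcal J$ as on $G$. The reverse comparison of worst cases holds because every main step is a resolvent. □

Exact complexity results now pass directly to ADMM. Lieder [27] proved that Halpern's iteration
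$$s_{k+1}=\tfrac1{k+2}s_0+\tfrac{k+1}{k+2}Ns_k$$
satisfies $\|s_K-Ns_K\|\le2\|s_0-s^*\|/(K+1)$ for every nonexpansive $N$ with a fixed point $s^*$. Park and Ryu [28] proved that, in dimension at least $2K+2$, every deterministic method satisfies the reverse inequality for some nonexpansive $N$ with a fixed point $s^*\ne s_0$. Take $N=2\mathcal J-I$. By Corollary 4.3, when $m\ge4K+6$ the guarantee
$$\|s_K-\mathcal Js_K\|\le\frac{\|s_0-s^*\|}{K+1}$$
is exactly optimal among deterministic black-box accelerations of ADMM, even on polyhedral programs.

## 5 The exact size of a realization

On the real line, every maximal monotone operator is a subdifferential, and one constraint suffices. From now on, let $n\ge2$. We show that the doubling in Theorem 3.2 is forced.

Let $\nu_0,\dots,\nu_n$ be unit vectors in $\mathbb R^n$ with $\langle\nu_i,\nu_j\rangle=-1/n$ for $i\ne j$. They span $\mathbb R^n$, and $\sum_i\nu_i=0$ is their only linear relation up to scaling. For $\delta>0$, let
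$$\Delta=\{v:\langle\nu_i,v\rangle\le\delta,\ i=0,\dots,n\}.$$
This is a regular simplex. Denote its facets by $\Delta_i$ and the projection onto it by $\Pi_\Delta$. The *cells* are the $n$-dimensional polytopes
$$\Delta,\qquad C_i=\Delta_i+[0,\delta]\nu_i,\qquad C_{ij}=(\Delta_i\cap\Delta_j)+[0,\delta]\nu_i+[0,\delta]\nu_j\quad(i\ne j).$$
The map $2\Pi_\Delta-I$ is an affine isometry on each cell. Its linear part is $I$ on $\Delta$, and $I-2\nu_i\nu_i^*$ on $C_i$. On $C_{ij}$, it is the reflection that reverses $\operatorname{span}\{\nu_i,\nu_j\}$ and fixes the orthogonal complement.

Call a nonexpansive map $N$ *rigid* if, for some $\delta>0$ and some orthogonal matrix $Q\ne Q^*$, the map $N-Q(2\Pi_\Delta-I)$ is constant on the union of the cells. The map $Q(2\Pi_\Delta-I)$ itself is an example.

A *factorization* of $N$ on a Euclidean space $\mathcal W=\mathcal W_z\times\mathcal W_\xi\times\mathcal W_\eta$ consists of two nonexpansive gradient maps $R_1,R_2$ on $\mathcal W$ and a linear isometry $E=(E_z,E_\xi,E_\eta):\mathbb R^n\to\mathcal W$ such that:

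- $R_2R_1E=EN$ and $R_1(0)=0$;
- the $\eta$-component of $R_1-I$ and the $\xi$-component of $R_2-I$ are constant.

Every realization of $M$ gives a factorization of $N_M$. Indeed, if its isometry is $v\mapsto Ev+e$, replace the maps of Lemma 2.1 by
$$s\mapsto R_1(s+e)-R_1(e),\qquad s\mapsto R_2(s+R_1(e))-e .$$

**Lemma 5.1** *A rigid map $N$ has the following properties.*

*(i) In every factorization of $N$, $\dim\mathcal W\ge2n$ and $E_z$ is injective.*

*(ii) The graph of $N$ lies in no affine hyperplane.*

*Proof* Let $Q_C$ be the linear part of $N$ on a cell $C$. Thus $Q_\Delta=Q$ and $Q_{C_i}=Q(I-2\nu_i\nu_i^*)$. Fix a factorization.

*Step 1: two symmetry conditions.* The map $R_2R_1E$ preserves distances on $C$, and $R_1,R_2$ are nonexpansive. Hence $R_1E$ also preserves distances on $C$. It is therefore affine there, and its linear part $W_C$ is an isometry.

Put $H_C=E^*W_C$, and write $R_l=\nabla\chi_l$. In the interior of $C$, the function $\chi_1(Ev)$ has Hessian $H_C$, and the function $\chi_2(R_1Ev)$ has Hessian $W_C^*EQ_C$. Hence

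$$
H_C\ \text{ and }\ H_CQ_C\ \text{ are symmetric.} \tag{14}
$$

*Step 2: adjacent cells.* Write $H=H_\Delta$. The cells $\Delta$ and $C_i$ share the facet $\Delta_i$, so $H_{C_i}-H$ vanishes on $\nu_i^\perp$. By symmetry,
$$H_{C_i}=H+\alpha_i\nu_i\nu_i^*$$
for some scalar $\alpha_i$.

The cells $C_i$ and $C_{ij}$ share a segment parallel to $\nu_i$. Hence $(H_{C_{ij}}-H)\nu_i=\alpha_i\nu_i$, and likewise $(H_{C_{ij}}-H)\nu_j=\alpha_j\nu_j$. These are nonorthogonal eigenvectors of a symmetric matrix, so $\alpha_i=\alpha_j$. Denote the common value by $\alpha$.

*Step 3: $H=0$ and $\alpha=0$.* Let $u\perp\nu_i$. Using (14) first on $C_i$ and then on $\Delta$, we get
$$
\langle Qu,(H+\alpha I)\nu_i\rangle=\langle Q_{C_i}u,H_{C_i}\nu_i\rangle=\langle H_{C_i}u,Q_{C_i}\nu_i\rangle=-\langle Hu,Q\nu_i\rangle=-\langle Qu,H\nu_i\rangle .
$$
Thus $Q^*(2H+\alpha I)\nu_i=\beta_i\nu_i$ for some $\beta_i$. Summing over $i$ gives $\sum_i\beta_i\nu_i=0$, so all the $\beta_i$ equal one number $\beta$. Therefore
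$$2H+\alpha I=\beta Q.$$
The left-hand side is symmetric and $Q$ is not, so $\beta=0$. Then $HQ=-\frac\alpha2Q$ is symmetric, so $\alpha=0$. We have proved

$$
E^*W_C=0\qquad\text{for }C\in\{\Delta,C_0,\dots,C_n\}. \tag{15}
$$

The ranges of $E$ and $W_\Delta$ are thus orthogonal subspaces of dimension $n$. Hence $\dim\mathcal W\ge2n$.

*Step 4: $E_z$ is injective.* By the definition of a factorization, the $\eta$-component of $W_C$ is $E_\eta$, and its $\xi$-component is $E_\xi Q_C$. Suppose that $E_zu=0$. Then (15) gives
$$\langle E_\xi u,E_\xi Q_Cu'\rangle+\langle E_\eta u,E_\eta u'\rangle=0\qquad\text{for all }u'.$$
Take $u'=\nu_i$ and subtract the identities for $\Delta$ and $C_i$. This yields $\langle E_\xi u,E_\xi Q\nu_i\rangle=0$ for all $i$, so $E_\xi u=0$. Taking $u'=u$ then gives $E_\eta u=0$. Thus $Eu=0$, and $u=0$. This proves (i).

For (ii), suppose that $\langle h,v\rangle+\langle h',Nv\rangle$ is constant. Then $h+Q_C^*h'=0$ on every cell. Comparing $\Delta$ with $C_i$ gives $\langle Q^*h',\nu_i\rangle=0$ for all $i$. So $h'=h=0$. □

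**Lemma 5.2** *A generic nonexpansive map on $\mathbb R^n$ has properties (i) and (ii) of Lemma 5.1.*

*Proof* We first show that rigid maps are dense. Let $N$ be nonexpansive and $0<\varepsilon<1$. Choose $\delta$ so small that all cells lie in the ball $\|v\|\le\varepsilon^2/2$. Define
$$
N'v=\begin{cases}(1-\varepsilon)N(0)+Q(2\Pi_\Delta v-v),&\|v\|\le\varepsilon^2/2,\\(1-\varepsilon)Nv,&\|v\|\ge\varepsilon.\end{cases}
$$
For $v$ in the first set and $v'$ in the second,
$$\|N'v-N'v'\|\le\|v\|+(1-\varepsilon)\|v'\|\le\|v'\|-\|v\|\le\|v-v'\|.$$
So $N'$ extends to a nonexpansive map on $\mathbb R^n$, which is rigid. It agrees with $(1-\varepsilon)N$ at $0$ and outside the ball of radius $\varepsilon$, so the two maps differ by at most $2\varepsilon$. Letting $\varepsilon\to0$ proves density.

Now fix the dimensions of $\mathcal W_z,\mathcal W_\xi,\mathcal W_\eta$. Consider the maps that have a factorization on this space violating (i). We claim that they form a closed set.

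Let $N_j\to N$ be a convergent sequence of such maps. In their factorizations, $R_1(0)=0$, and $\|R_2(0)\|=\|N_j(0)\|$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of the triples $(R_1,R_2,E)$ converges locally uniformly. A locally uniform limit of continuous gradient maps is a gradient map, since its integrals over closed polygonal paths vanish. The other conditions on a factorization also pass to the limit, as does noninjectivity of $E_z$. This proves the claim.

The maps whose graphs lie in an affine hyperplane also form a closed set, as one sees by normalizing the normal vectors. We have obtained countably many closed sets. By Lemma 5.1, none contains a rigid map, so each is nowhere dense. □

**Theorem 5.3** *Let $n\ge2$.*

*(a) For a generic maximal monotone $M$ on $\mathbb R^n$, and for every $M$ with $N_M$ rigid, all data that realize $M$ satisfy*

$$
\dim\big(A(\ker S)+B(\ker T)\big)\ge n,\qquad\dim\mathcal Z+\operatorname{rank}S+\operatorname{rank}T\ge2n. \tag{16}
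$$

*In particular, $S$ and $T$ are not both positive definite.*

*(b) Let $m,r\ge0$ be integers. Every maximal monotone operator on $\mathbb R^n$ is realized by some data with $\dim\mathcal Z=m$ and $\operatorname{rank}S+\operatorname{rank}T=r$ if and only if*
$$m\ge n\qquad\text{and}\qquad m+r\ge2n.$$

*Proof* (a) Suppose that $N_M$ has properties (i) and (ii). Take a realization whose isometry has linear part $(E_z,E_\xi,E_\eta)$. Property (i) gives the second inequality in (16) and the injectivity of $E_z$. It remains to show that
$$\operatorname{ran}E_z\subset A(\ker S)+B(\ker T).$$

Let $(a,b)\in M$, and let $x,y$ solve the subproblems at the state corresponding to $a+b$. By (7),
$$\sqrt\sigma(Ax+By-c)=E_zb,\qquad S^{1/2}x=E_\xi a+\text{const},\qquad T^{1/2}y=E_\eta a+\text{const}.$$
Take $\ell\perp A(\ker S)+B(\ker T)$. Then $A^*\ell\in\operatorname{ran}S^{1/2}$ and $B^*\ell\in\operatorname{ran}T^{1/2}$. Hence there is a vector $h$ such that
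$$\langle E_z^*\ell,b\rangle=\langle h,a\rangle+\text{const}\qquad\text{for all }(a,b)\in M.$$
The graph of $M$ is an invertible linear image of the graph of $N_M$. By (ii), it lies in no affine hyperplane. So $E_z^*\ell=0$, which proves the inclusion.

(b) Necessity follows from (a). For sufficiency, put $j=\min\{m,2n\}-n$. Split vectors of $\mathbb R^n$ as $v=(v',v'')\in\mathbb R^j\times\mathbb R^{n-j}$. For $x=(x^1,x^2)\in\mathbb R^n\times\mathbb R^n$ and $y\in\mathbb R^j$, take
$$f=\tfrac12F_M,\qquad g=0,\qquad Ax=\frac{((x^1)',x^2)}{\sqrt{2\sigma}},\qquad By=\frac{(-y,0)}{\sqrt{2\sigma}},\qquad c=0.$$
Let $T=0$, and let $S$ be one half of the orthogonal projection onto the coordinates $(x^1)''$. Define the isometry $E$ by
$$z=(v',v)/\sqrt2,\qquad\xi=v''/\sqrt2.$$

At the state $Ev$, problem (6a) minimizes $\frac12F_M(x)+\frac14\|x-(v,v)\|^2$. By Lemma 3.1, its solution is $(a,b)$, where $a=J_Mv$ and $b=v-a$. Then $p=(a',b)/\sqrt2$ and $q=(a'-b',0)/\sqrt2$. Hence
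$$z-p+q=(a',a)/\sqrt2,\qquad S^{1/2}x=a''/\sqrt2,$$
that is, $\mathcal JEv=Ea$.

These data have $n+j\le m$ constraints and total rank $n-j\le r$. To reach $m$, add constraints $0=0$. To reach $r$, add variables that occur neither in the objective nor in the constraints, and let $S$ be the identity on them. The main step fixes the added state coordinates. □

The bound $\dim V\le m/2$ in Theorem 4.2 is also sharp when $\dim V\ge2$, even for finite families. Identify $V$ with $\mathbb R^n$, let $N_M$ be rigid, and prescribe $\mathcal Jv=J_Mv$ at the vertices of the cells.

Suppose that a nonexpansive map $R$ agrees with an affine isometry $U$ at points $v_i$. For a convex combination $v=\sum_it_iv_i$,
$$\|Rv-Uv\|^2=\sum_it_i\big(\|Rv-Rv_i\|^2-\|v-v_i\|^2\big)\le0 .$$
So any interpolating main step satisfies $R_2R_1=N_M$ on all the cells. Steps 1–3 of Lemma 5.1 use the identity only there, and they give $m\ge2\dim V$.

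## 6 Conclusions

The reductions of Gabay and of Eckstein and Bertsekas can be reversed. Up to an isometric embedding, the generalized ADMM on convex programs generates exactly the iterations of the generalized PPA on maximal monotone operators. Consequently, an analysis of the distances between its states loses nothing by using monotonicity alone. Likewise, every PPA trajectory in $\mathbb R^n$ reappears on a convex program with $2n$ constraints.

For $n\ge2$, this doubling is generically necessary if the whole resolvent is to be realized. Semi-proximal terms can replace at most half of the constraints, and two positive definite terms rule out a realization of a generic operator.

These results concern the state of the method, with a penalty that stays fixed during the run. They do not exclude gains from convexity for objective values, for methods that change the penalty, or for methods that use $x_k$ and $\lambda_k$ separately. For Variant I with $\rho<1$, the class of state sequences is strictly larger than that of the generalized PPA with the same factor, and we have not characterized it.

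## References

1. Glowinski, R., Marroco, A.: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. Rev. Fr. Autom. Inform. Rech. Opér., Anal. Numér. **9**, 41–76 (1975)
2. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
3. Gabay, D.: Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R. (eds.) Augmented Lagrangian Methods, pp. 299–331. North-Holland, Amsterdam (1983)
4. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
5. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
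6. Eckstein, J.: Some saddle-function splitting methods for convex programming. Optim. Methods Softw. **4**, 75–83 (1994)
7. Fazel, M., Pong, T.K., Sun, D.F., Tseng, P.: Hankel matrix rank minimization with applications to system identification and realization. SIAM J. Matrix Anal. Appl. **34**, 946–977 (2013)
8. Xiao, Y., Chen, L., Li, D.: A generalized alternating direction method of multipliers with semi-proximal terms for convex composite conic programming. Math. Program. Comput. **10**, 533–555 (2018)
9. Lu, S., Wei, Z.: Convergence analysis on a modified generalized alternating direction method of multipliers. J. Inequal. Appl. (2018)
10. Wang, H., Li, P., Xiao, Y.: On the linear convergence rate of generalized ADMM for convex composite programming. arXiv:2206.03649 (2022)
11. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
12. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
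13. Bauschke, H.H., Schaad, J., Wang, X.: On Douglas–Rachford operators that fail to be proximal mappings. Math. Program. **168**, 55–61 (2018)
14. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
15. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
16. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
17. Krauss, E.: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Anal. **9**, 1381–1399 (1985)
18. Simons, S., Zălinescu, C.: A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Am. Math. Soc. **132**, 2969–2972 (2004)
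19. Ghoussoub, N.: Self-dual Partial Differential Systems and Their Variational Principles. Springer, New York (2009)
20. O'Donoghue, B., Chu, E., Parikh, N., Boyd, S.: Conic optimization via operator splitting and homogeneous self-dual embedding. J. Optim. Theory Appl. **169**, 1042–1068 (2016)
21. O'Donoghue, B.: Operator splitting for a homogeneous embedding of the linear complementarity problem. SIAM J. Optim. **31**, 1999–2023 (2021)
22. O'Connor, D., Vandenberghe, L.: On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. Math. Program. **179**, 85–108 (2020)
23. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. **35** (2025)
24. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
25. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control **62**, 532–544 (2017)
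26. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
27. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
28. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning, PMLR 162 (2022)
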